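# Extended Adaptive Observer for Linear Systems under Disturbances with a Spectral Gap: Solvability and Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a stabilized linear time-invariant SISO system of order $n$ with Lipschitz-identifiable parameters from a compact set. The disturbance has no exosystem. It is only known to be bounded together with its derivative and to have its spectrum in a closed set $\Lambda$. The disturbance channel has a fixed relative degree and no zeros on $i\Lambda$, but may be non-minimum-phase. An observer made of filters of growing length reconstructs the parameters, physical states and disturbance from noise-free data. It is proved that: (*i*) with a decaying dither of $2n$ exponential modes, uniform exponential convergence is achievable if and only if $\Lambda\ne\mathbb R$; (*ii*) with a smooth dither that ends at $t_e$, the least worst-case parameter error $E(t)$ satisfies $-\ln E(t)/\sqrt{t_et}\to\kappa$, where $\pi\kappa^2/2$ is the torsional rigidity of $\mathbb R\setminus\Lambda$ for the half-Laplacian. The lower bounds apply to all estimators, on sufficiently large balls of initial conditions and disturbances. Measurement noise and unknown spectra are also treated.

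## I. Introduction

An extended adaptive observer has to recover the parameters of a system, its physical states and the external disturbance from one input–output record. This study asks how much must be known about the disturbance for this to be possible when the excitation dies out.

The closest existing solutions form two groups. Glushchenko and Lastochkin [1] reconstruct the physical states and the disturbance under finite excitation, provided that the disturbance comes from a known exosystem. In [2], [3] the exosystem has unknown parameters.

The second group drops the exosystem. The instrumental-variable law [4] identifies the parameters asymptotically if the disturbance is independent of the instrument and a scalar regressor is not square integrable. In [5], [6] the errors reach an arbitrarily small residual set under conditions of persistent-excitation type, and the observer [6] needs a strictly positive real disturbance channel. For unrestricted unknown inputs, even a known system has no exact observer unless the zeros of this channel are stable [7].

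These studies have two limitations:

**D1)** exact convergence under a short excitation is obtained only for finite-dimensional families of disturbances;

**D2)** beyond such families, neither a solvability condition nor the best possible rate is given.

Here the exosystem is replaced with an arbitrary closed set $\Lambda$ of frequencies. Under Assumptions 1–3 below (identifiability, no disturbance zeros on $i\Lambda$, a stable loop), the contribution is as follows:

**F1)** one spectral gap, however narrow, is necessary and sufficient for uniform exponential convergence under a decaying multi-exponential dither;

**F2)** for a smooth dither of finite duration, the optimal worst-case rate is found on the scale $e^{-c\sqrt t}$, with the exact constant. A uniform exponential rate is impossible if the gaps have finite total length;

**F3)** for such dithers and gaps, the optimal parameter accuracy under small bounded noise is found, again with the exact constant in the exponent;

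**F4)** if the disturbance channel has no imaginary zeros and the reference is the dither alone, it suffices to know that $\Lambda$ fills less than half of a given band. The fraction one half is sharp.

The price is that the observer is not finite-dimensional.

Several tools are classical. The regression is formed with modulating functions [8]. Signals with a spectral gap and their predictability are studied in [9], [10]. Lemma 2 uses a relative of the Kaiser window [11]. Lemma 1 uses subharmonic majorants, atomization of the Riesz measure and spectral factorization, which are standard in the theory of entire functions [12], [13]. The growth in Lemma 3 is of the kind known for orbits of operators commuting with the Volterra operator [14].

Section II states the problem, Section III presents the results, and Section IV gives an example. All proofs are in the Supplementary Material that follows Section V.

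**Notation and Definitions.** We write $p=d/dt$ and $\|f\|_j=\max_{l\le j}\sup|f^{(l)}|$. For a polynomial, $\|q\|$ is the norm of its coefficient vector. The constants $c,c_1>0$ and those hidden in $\lesssim$ may change from line to line. Unless stated otherwise, they do not depend on time, filter orders or the admissible experiment.

$\mathcal F_L$ is the set of transforms $K(s)=\int k(t)e^{-st}dt$ of complex $k\in C^\infty(\mathbb R)$ supported in $[0,L]$. We fix $\Phi\in\mathcal F_1$ whose kernel $\varphi\ge0$ has support $[0,1]$ and unit integral. The set $\Lambda=-\Lambda\subset\mathbb R$ is closed, $U=\mathbb R\setminus\Lambda$, and $|U|$ is the Lebesgue measure.

**Definition 1.** *A $\Lambda$-signal is a bounded continuous function on $\mathbb R$ whose distributional Fourier transform is supported in $\Lambda$.*

**Definition 2.** *Let $\mathcal L=(-d^2/d\omega^2)^{1/2}$. The gap constant $\kappa\in[0,\infty]$ is given by*

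$$\kappa^2=\frac2\pi\sup_{g}\frac{(\int g)^2}{\mathcal E(g)},\qquad \mathcal E(g)=\int g\,\mathcal Lg=\frac1{2\pi}\iint\frac{(g(\omega)-g(\omega'))^2}{(\omega-\omega')^2}\,d\omega\,d\omega',\tag{1}$$

*where $g\in C_c^\infty(U)$ is real and nonzero. For $\Lambda=\mathbb R$ we put $\kappa=0$.*

For $U=(-\Omega,\Omega)$ one has $\kappa=\Omega$, because $g=(\Omega^2-\omega^2)_+^{1/2}$ solves $\mathcal Lg=1$ in $U$ [15]. Keeping in (1) only the pairs with exactly one point in $U$ gives

$$\mathcal E(g)\ge\frac4{\pi|U|}\int g^2 .\tag{2}$$

Hence $\kappa\le|U|/\sqrt2$. Also, $\kappa>0$ if and only if $\Lambda\ne\mathbb R$.

## II. Problem Statement

For $t\ge0$ we consider the system

$$\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\rm T}(\theta)x,\tag{3}$$

where $x\in\mathbb R^n$ is the physical state and only the scalars $u,y$ are measured. Put

$$a=\det(sI-A),\qquad b=C^{\rm T}{\rm adj}(sI-A)B,\qquad d=C^{\rm T}{\rm adj}(sI-A)D,$$

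so that $a(p)y=b(p)u+d(p)\delta$. The vector $\eta(\theta)\in\mathbb R^{2n}$ collects the coefficients of $a-s^n$ and $b$.

**Assumption 1.** *$\theta$ lies in a known compact set $D_\theta$ with nonempty interior, near which $A,B,C,D$ are $C^1$. On $D_\theta$ the polynomials $a,b$ are coprime and $|\theta-\theta'|\lesssim|\eta(\theta)-\eta(\theta')|$.*

**Assumption 2.** *$\delta$ is a real $C^1$ $\Lambda$-signal with $\|\delta\|_1<\infty$. On $D_\theta$ the polynomial $d$ is nonzero, has a fixed degree $n-n_r$ and has no roots on $i\Lambda$.*

**Assumption 3.** *The control obeys $\mu(p)u=\nu(p)y+r$, realized in observer canonical form, with $\mu$ monic and $\deg\nu\le\deg\mu$. The polynomial $\Delta=\mu a-\nu b$ is Hurwitz on $D_\theta$. The reference is $r=r_\Lambda+r_0$, where $r_\Lambda$ is a real $\Lambda$-signal with bounded derivatives of all orders. The real dither $r_0$ is either*

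- *a **pulse**: $r_0\in C^\infty[0,\infty)$ with $t_e:=\max{\rm supp}\,r_0\in(0,\infty)$; or*
- ***damped**: $r_0=\sum_{j=1}^{2n}\alpha_je^{-\lambda_jt}$ with $\alpha_j\neq0$, distinct $\lambda_j$ and ${\rm Re}\,\lambda_j>0$. In this case we set $t_e=1$.*

The choice $\mu=1$, $\nu=0$ gives a stable open loop. A neutrally stable exosystem corresponds to a finite $\Lambda$.

An *experiment* consists of $\theta\in D_\theta$, the initial state of the closed loop, and $\delta$. It is *admissible* if the norm of the initial state and $\|\delta\|_1$ are at most $\rho$. Let $X={\rm col}\{x,\delta\}$, $\tilde\theta=\hat\theta-\theta$, $\tilde X=\hat X-X$, and

$$E_\theta(t)=\inf\sup|\tilde\theta(t)|,\qquad E_X(t)=\inf\sup|\tilde X(t)|.\tag{4}$$

The suprema are over admissible experiments. The infima are over all functions of the record $(u,y)|_{[0,t]}$.

The goal is to determine when and how fast the errors (4) vanish, and to design an observer that attains this rate.

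## III. Main Result

The Rosenbrock matrix links the extended state to the measurements:

$$R(s,\theta)=\begin{bmatrix}sI-A&-D\\C^{\rm T}&0\end{bmatrix},\qquad R(p,\theta)X={\rm col}\{Bu,y\},\qquad\det R=d.\tag{5}$$

Formally, $X=W(p,\theta)\,{\rm col}\{u,y\}$ with $W=R^{-1}{\rm blkdiag}\{B,1\}$. The entries of $dW$ are polynomials of degree at most $n$. This formula cannot be used directly, since $\theta$ is unknown and $W$ is improper and possibly unstable. Both obstacles are removed by filters that are large in the gaps and small on $\Lambda$.

### A. Filters associated with the gaps

By a *Bode filter* of length $L$ and area $\beta>0$ we mean $S(s)=1+\int_0^Lk(t)e^{-st}dt$, $k\in L^2$, such that $|S(i\omega)|\le1$ outside a compact subset of $U$ and

$$\ln|S(s)|=\beta\,{\rm Re}\frac1s+o\Big(\frac1{{\rm Re}\,s}\Big)\quad\text{as }{\rm Re}\,s\to\infty,\text{ uniformly in }{\rm Im}\,s.\tag{6}$$

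The gap constant measures the largest area per unit length.

**Lemma 1.** (a) *If $K\in\mathcal F_L$ and $|K|\le1$ on $i\Lambda$, then $\int\ln^+|K(i\omega)|\,d\omega\le\pi\kappa^2L/4$.*

(b) *For every $\kappa_0\in(0,\kappa)$ there is a Bode filter with $\beta>\kappa_0^2L/4$.*

**Lemma 2.** *Let $\Lambda\neq\mathbb R$ and let $Z\subset\mathbb C\setminus i\Lambda$ be compact. For some $L$ there are finitely many $Q\in\mathcal F_L$ with $|Q|\le1/4$ on $i\Lambda$ such that, for each $z\in Z$, one of them, denoted $Q_z$, has $|Q_z(z)|\ge2$. One filter suffices if $Z$ is a finite subset of the open right half-plane.*

### B. Parametrization of the regression equation

For a pulse take $K_N=S^N\Phi$ with a Bode filter $S$. For a damped dither take $K_N=Q^N$, where $Q$ is given by Lemma 2 for $Z=\{\lambda_j\}$. In both cases $K_N\in\mathcal F_{NL+1}$. With $k_N$ its kernel, put

$$f_N(\tau)=\int k_N(t)f(t+\tau)\,dt .$$

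This yields the regression

$$a(p,\theta)y_N-b(p,\theta)u_N=d(p,\theta)\delta_N,\qquad\tau\in[0,t_e].\tag{7}$$

Its left side uses only the record on $[0,NL+1+t_e]$, and all derivatives fall on the kernel.

**Lemma 3.** *For each $j$, every $\Lambda$-signal $w$ satisfies $\|w_N\|_j\lesssim N\|w\|_0$. Every polynomial $q$ of degree less than $2n$ satisfies*

$$\|q(p)r_{0,N}\|_{L^2(0,t_e)}\ge\Gamma_N\|q\|,\qquad\Gamma_N=\begin{cases}c\,2^N&\text{(damped)},\\ e^{(2-o(1))\sqrt{\beta t_eN}}&\text{(pulse)}.\end{cases}\tag{8}$$

Thus the filter amplifies the dither much more than any admissible disturbance.

### C. Adaptive observer design

With $N=\lfloor(t-t_e-1)/L\rfloor$, the parameter estimate is a least-squares solution of (7) in a Sobolev norm:

$$\hat\theta(t)\in\arg\min_{\theta'\in D_\theta}J_N(\theta'),\qquad J_N(\theta')=\|a(p,\theta')y_N-b(p,\theta')u_N\|_{H^{\deg\Delta}(0,t_e)}.\tag{9}$$

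The roots of all $d(\cdot,\theta)$, $\theta\in D_\theta$, form a compact set disjoint from $i\Lambda$. Let $Q_z\in\mathcal F_{L_1}$ be the filters of Lemma 2 for this set. With $M=\lfloor\gamma t\rfloor$, define

$$\begin{gathered}\hat X(t)={\rm Re}\,\big[W_t(p)\,{\rm col}\{u,y\}\big](t),\qquad W_t(s)=W(s,\hat\theta(t))\,\Phi(e^{-M}s)\,\Pi(s),\\ \Pi(s)=\prod_z\Big(1-\frac{Q_z(s)^M}{Q_z(z)^M}\Big).\end{gathered}\tag{10}$$

The product runs over the roots of $d(\cdot,\hat\theta(t))$ with multiplicity. It cancels all poles of $W$, so (10) is an integral of the measurements over a finite past window.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\Lambda\ne\mathbb R$, and let $\gamma>0$ be small enough. For a pulse, choose any $\kappa_0\in(0,\kappa)$ and the filter of Lemma 1(b). Then, for all large $t$ and uniformly over admissible experiments, the observer (9), (10) ensures*

$$|\tilde\theta(t)|+|\tilde X(t)|\lesssim\begin{cases}e^{-ct}&\text{(damped)},\\ e^{-\kappa_0\sqrt{t_et}}&\text{(pulse)}.\end{cases}\tag{11}$$

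### D. Optimality

A lower bound on the state error requires that the state actually depends on the parameters. The following condition expresses this:

**(N)** for some $\omega_0\in\Lambda$, the mapping $\theta\mapsto W(i\omega_0,\theta)\,{\rm col}\{\nu(i\omega_0),\mu(i\omega_0)\}$ has a nonzero derivative at an interior point of $D_\theta$.

The last component of this vector is $\Delta(i\omega_0,\theta)/d(i\omega_0,\theta)$, which gives a simple sufficient test.

**Theorem 2.** *Let Assumptions 1–3 hold. There is $\rho_0$ such that for $\rho\ge\rho_0$:*

(a) *if $\Lambda=\mathbb R$, then $\inf_tE_\theta(t)>0$ for both dithers;*

(b) *for a pulse and $\kappa<\infty$, $E_\theta(t)\ge c\,e^{-\kappa\sqrt{t_et}}$ for all $t\ge t_e$.*

*Consequently, for a pulse and any $\kappa\in[0,\infty]$,*

$$\lim_{t\to\infty}\frac{-\ln E_\theta(t)}{\sqrt{t_e\,t}}=\kappa .\tag{12}$$

*Under* (N) *all these statements also hold for $E_X$.*

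**Remark 1.** The limit (12) does not depend on the system, the controller, or the amplitude and shape of the pulse. Only the gaps and the end time of the pulse matter. It is a worst-case statement, and particular experiments may allow faster convergence.

### E. Noisy measurements and unknown spectrum

**Theorem 3.** *Let Assumptions 1–3 hold and $\Lambda\neq\mathbb R$. Let the observer receive $u,y$ with errors bounded by a small $\varepsilon$, and let $N,M$ be frozen at suitable values. For a damped dither, $\limsup_t(|\tilde\theta|+|\tilde X|)\lesssim\varepsilon^c$. For a pulse, $|U|<\infty$ and a suitable Bode filter, this upper limit is at most*

$$\exp\Big(-(2+o(1))\sqrt{t_e|U|\ln(1/\varepsilon)/\pi}\Big),\qquad\varepsilon\to0.\tag{13}$$

*In the latter case, if $\rho\ge\rho_0$, an expression of the form (13) also bounds from below the worst-case parameter error of every estimator, even one that uses the whole record on $[0,\infty)$.*

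**Remark 2.** Since the loop is stable, the upper bounds on the parameter error also cover a small bounded leakage of the disturbance into the gaps.

**Theorem 4.** *Let Assumptions 1 and 3 hold with $r_\Lambda=0$. Let $d$ have a fixed degree and no imaginary roots, and let $\Omega>0$. There is one estimator that converges in every experiment in which $\delta\in C^1$, $\|\delta\|_1<\infty$ and*

$$|{\rm spec}\,\delta\cap[-\Omega,\Omega]|<\Omega.\tag{14}$$

*Its errors $\tilde\theta,\tilde X$ are $O(e^{-ct})$ for a damped dither and $O(e^{-c\sqrt t})$ for a pulse, with constants depending on the experiment. If equality is allowed in (14), no estimator recovers $\theta$ in every experiment.*

## IV. Example

Consider the system of [1], with $D_\theta$ a compact box in the open positive orthant and $u=r-y$:

$$\dot x=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix}x+\begin{bmatrix}0\\0\\\theta_3\end{bmatrix}u+\begin{bmatrix}\theta_1\theta_2\\0\\0\end{bmatrix}\delta,\qquad y=x_3 .$$

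Here

$$a=s^3+\theta_2(\theta_1+\theta_2+\theta_3)s,\qquad b=\theta_3\big(s^2+\theta_2(\theta_1+\theta_2)\big),\qquad d=\theta_1\theta_2^2\theta_3 .$$

The polynomials $a,b$ are coprime, and their coefficients determine $\theta_3,\theta_2,\theta_1$ successively and smoothly. By the Routh test, $\Delta=a+b$ is Hurwitz. The real part of $\Delta(i\omega)/d$ is $\theta_1^{-1}+\theta_2^{-1}-\omega^2/(\theta_1\theta_2^2)$, so (N) holds for every nonempty $\Lambda$.

Let the disturbance be arbitrary above the frequency $\Omega$, that is, $\Lambda=\{|\omega|\ge\Omega\}$, and let $\rho\ge\rho_0$. Three decaying sinusoids with distinct frequencies give exponential convergence. Any pulse gives

$$E_\theta(t),\ E_X(t)=\exp\big(-(\Omega+o(1))\sqrt{t_et}\big).$$

For a finite $\Lambda$, in contrast, $\kappa=\infty$. This is consistent with the exponential rates in [1]–[3].

## V. Conclusion

For stabilized identifiable SISO systems without disturbance zeros on $i\Lambda$, a spectral gap was shown to be necessary and sufficient for uniformly convergent reconstruction of the parameters, physical states and disturbance. A damped dither gave an exponential rate. For a pulse, the optimal rate was described by (12). Finite-dimensional approximations of the observer and MIMO systems remain to be studied.

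## Supplementary Material

### S0. Filtering of $\Lambda$-signals

Choose a symmetric compact subset of $U$ outside which $|S(i\omega)|\le1$, all the finitely many filters $Q$ satisfy $|Q(i\omega)|\le1/2$, and no $d(i\omega,\theta)$ vanishes. Take a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes near this set and has $1-\chi\in C_c^\infty(U)$. If $\Lambda=\mathbb R$, take $\chi=1$.

Suppose that $\chi(\omega)H(i\omega)=H_\infty+g(\omega)$ with a constant $H_\infty$ and a smooth $g\in H^1(\mathbb R)$. By Cauchy–Schwarz and Plancherel, this is the transform of a finite measure. Convolution with it defines $H(p)$ on $\Lambda$-signals, and

$$\|H(p)w\|_0\lesssim(|H_\infty|+\|g\|_{H^1})\|w\|_0.\tag{S1}$$

Symbols in $C_c^\infty(U)$ annihilate $\Lambda$-signals. Therefore this definition respects products and agrees with ordinary convolution for stable or finite-length filters.

The matrix $V(s,\theta)=W(s,\theta)/(s+1)^{n_r}$ is proper and has Lipschitz coefficients. Its denominator has modulus at least $c(1+|\omega|)^n$ on ${\rm supp}\,\chi$. So, in the operator norm on $\Lambda$-signals,

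$$\|V(p,\theta)\|\lesssim1,\qquad\|V(p,\theta')-V(p,\theta)\|\lesssim|\theta'-\theta|.\tag{S2}$$

### S1. Proof of Lemma 1

(a) Assume $0<\kappa<\infty$, the other cases being trivial. By scaling and monotone convergence we may assume $|K|<1$ on $i\Lambda$. Then $m_0(\omega)=\ln^+|K(i\omega)|$ is continuous and compactly supported in $U$.

Let $w(s)$ be $\frac L2|{\rm Re}\,s|$ plus the Poisson extension of $m_0$ to both half-planes. The function $K$ is bounded in the right half-plane, and $e^{Ls}K$ is bounded in the left one. Hence

$$\max\big\{\ln|e^{Ls/2}K(s)|,\ \tfrac L2|{\rm Re}\,s|\big\}\le w(s),$$

with equality on the imaginary axis. The left side is subharmonic, so $w$ has the sub-mean property on the axis. Being harmonic elsewhere, $w$ is subharmonic.

Mollify along the axis to obtain $0\le m\in C_c^\infty(U)$ with $\int m=\int m_0$. The jump of the normal derivative is $L-2\mathcal Lm\ge0$. Thus $\mathcal E(m)\le\frac L2\int m$. Together with $(\int m)^2\le\frac\pi2\kappa^2\mathcal E(m)$, this proves (a).

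(b) *Step 1: a subsolution.* By (1), the supremum of $I(g)=2\int g-\mathcal E(g)$ over $C_c^\infty(U)$ is $\pi\kappa^2/2$. Choose a symmetric compact $F_0\subset U$ that supports a function with $I>\pi\kappa_0^2/2$.

By the argument for (2), $\mathcal E$ is coercive on the $H^{1/2}$ functions vanishing off $F_0$. So $I$ has a unique maximizer $g$ among them. It is even, and $\int g=I(g)$. Since $I(f^+)\ge I(f)$, we have $g\ge0$.

For any test function $\phi\ge0$ on $\mathbb R$ and $\epsilon>0$, the function $(g-\epsilon\phi)^+$ vanishes off $F_0$. Hence $I(g)\ge I(g-\epsilon\phi)$, and $\epsilon\to0$ gives $\mathcal Lg\le1$ on $\mathbb R$. Mollification yields an even $m\in C_c^\infty(U)$ with

$$m\ge0,\qquad\mathcal Lm\le1,\qquad\textstyle\int m>\pi\kappa_0^2/2.$$

*Step 2: atomization.* Let $w(z)$ now be $|{\rm Im}\,z|$ plus the Poisson extension of $m$ from the real axis. Put $\psi(x)=\int_0^x(1-\mathcal Lm)$. Both functions are Lipschitz, $\psi$ is nondecreasing, and

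$$w(z)-w(0)=\frac1\pi\int_0^\infty\ln|1-z^2/x^2|\,d\psi(x).$$

Indeed, both sides have the same Laplacian. The right side minus the left is therefore harmonic. It is also even, zero at the origin and at most $c_1(1+|z|)$, so it vanishes.

For large $\ell$, let $x_j>0$ be the jump points of $\lfloor\ell\psi/\pi\rfloor$, and let $G_0(z)=\prod_j(1-z^2/x_j^2)$. The rounding error is at most $\min(1,c_1\ell x)$. For $|{\rm Im}\,z|\ge1/\ell$, integration by parts gives

$$\big|\ln|G_0(z)|-\ell(w(z)-w(0))\big|\le\int_0^\infty\frac{2|z|^2\min(1,c_1\ell x)}{x\,|x^2-z^2|}\,dx\le c_2\ln\big(\ell(2+|z|)\big).$$

The last bound follows by splitting the integral at $|z|/2$ and $2|z|$, and $c_2$ is independent of $\ell$. Since $|G_0|$ increases with $|{\rm Im}\,z|$, it has exponential type at most $\ell$.

Put

$$G(z)=\ell^{-c_2-1}e^{\ell w(0)}G_0(z+i/\ell)\,\Phi(iz),\qquad h(z)=\frac{z-\sin z}{z^3}.$$

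On $\mathbb R$ we have $c/(1+x^2)\le h\le1/6$ and $\ell w(x+i/\ell)=\ell m(x)+O(1)$. Moreover, $\Phi(ix)$ decays rapidly and $\ln|\Phi(ix)|$ is locally integrable. Hence, for large $\ell$,

$$|G|^2\le he^{2\ell m}\ \text{ on }\mathbb R,\qquad\int_{{\rm supp}\,m}\ln|G|\ge\ell\int m-O(\ln\ell).$$

The entire function $P(z)=1-h(z)+G(z)\overline{G(\bar z)}$ has type at most $L=2\ell+2$. On $\mathbb R$ it satisfies

$$P\ge5/6,\qquad P-1\in L^1\cap L^\infty,\qquad P\le1\ \text{ off }{\rm supp}\,m.\tag{S3}$$

For large $\ell$,

$$\beta:=\frac1{2\pi}\int\ln P\ge\frac\ell\pi\int m-O(\ln\ell)>\kappa_0^2L/4 .$$

*Step 3: factorization.* For ${\rm Re}\,s>0$ put

$$S(s)=\exp\Big(\frac1{2\pi}\int\frac{\ln P(\omega)}{s-i\omega}\,d\omega\Big).$$

Then $|S(i\omega)|^2=P(\omega)$. The exponent lies in the Hardy space $H^2$ and has bounded real part. So $S-1$ and $1/S-1$ are transforms of functions in $L^2(0,\infty)$.

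By the Paley–Wiener theorem, the kernel of $P$ is supported in $[-L,L]$. Hence the kernel of $\overline S=P/S$ is supported in $[-L,\infty)$, and that of $S$ in $[0,L]$.

Finally, with $\sigma={\rm Re}\,s$ we have $\sigma|(s-i\omega)^{-1}-s^{-1}|\le\min(2,|\omega|/\sigma)$. Dominated convergence gives (6). ∎

### S2. Proof of Lemma 2

Given $z\in Z$, choose $(\omega_1-\Omega,\omega_1+\Omega)\subset U$, with $i\omega_1=z$ if $z$ is imaginary. Choose $\epsilon\in(0,1]$ with $\Phi(\epsilon\,\cdot)\neq0$ on $Z$, and put

$$Q(s)=\tfrac14e^{-\ell\zeta}\cosh\big(\ell\sqrt{\zeta^2+\Omega^2}\big)\,\Phi(\epsilon s),\qquad\zeta=s-i\omega_1.$$

By the Paley–Wiener theorem, $Q\in\mathcal F_{2\ell+1}$. On $i\Lambda$ the square root is imaginary, so $|Q|\le1/4$.

At $s=z$, let $\xi$ be the square root with ${\rm Re}\,\xi\ge0$. We claim that ${\rm Re}\,\xi>|{\rm Re}\,\zeta|$. This is clear for $\zeta=0$. For ${\rm Re}\,\zeta>0$ it follows from $\xi-\zeta=\Omega^2/(\xi+\zeta)$, and the case ${\rm Re}\,\zeta<0$ is symmetric.

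Thus $|Q(z)|\to\infty$ as $\ell\to\infty$, and compactness gives a finite family. In the right half-plane the same interval serves all points, which proves the last claim. ∎

### S3. Proof of Lemma 3

We have $\|\chi\,\omega^jK_N(-i\omega)\|_{H^1}\lesssim N$, so the first claim follows from (S1).

For a damped dither,

$$q(p)r_{0,N}=\sum_j\alpha_jq(-\lambda_j)Q(\lambda_j)^Ne^{-\lambda_j\tau}.$$

The exponentials are linearly independent and $\max_j|q(-\lambda_j)|\ge c\|q\|$. This gives (8).

For a pulse, extend $r_0$ to a function in $C_c^\infty(\mathbb R)$ and let $\|q\|=1$. Put $f=\varphi*r_0(t_e-\cdot)$, with transform $F$. By Titchmarsh's theorem, the left endpoints of compact supports add under convolution [12], so $\min{\rm supp}\,f=0$. The function $v(t)=(q(p)r_{0,N})(t_e-t)$ vanishes for $t<0$ and has the transform

$$S(s)^Nq(-s)F(s),\qquad\text{where }|q(-s)F(s)|\lesssim(1+|s|)^{-2}\ \text{ for }{\rm Re}\,s\ge0.$$

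Let $\lambda=\sqrt{\beta N}$. For each fixed $\xi>0$, inversion on ${\rm Re}\,s=\lambda\xi$ and (6) give, uniformly in $t$ and $q$,

$$|v(t)|\le\exp\big(\lambda(\xi t+1/\xi)+o(\lambda)\big).\tag{S4}$$

Fix $t_1\in(0,t_e)$ and a nondegenerate compact interval $I\subset(t_e^{-1/2},t_1^{-1/2})$. We claim that, uniformly in $q$,

$$\max_{\xi\in I}|q(-\lambda\xi)F(\lambda\xi)|\ge e^{-o(\lambda)}.\tag{S5}$$

Otherwise there are $\epsilon>0$, a sequence $\lambda\to\infty$ and polynomials $q_\lambda\to q_*\ne0$ with $|q_\lambda(-s)F(s)|\le e^{-\epsilon\lambda}$ on $\lambda I$. Let $\varpi$ be the harmonic measure of $I$ in the right half-plane slit along $I$. Reflection and Hopf's lemma give $\varpi(s)=c_0\,{\rm Re}\,s+O(|s|^2)$ near zero, with $c_0>0$. By the maximum principle,

$$|q_\lambda(-s)F(s)|\lesssim e^{-\epsilon\lambda\varpi(s/\lambda)}.$$

In the limit, $|q_*(-s)F(s)|\lesssim e^{-\epsilon c_0{\rm Re}\,s}$ in the right half-plane. Hence $q_*(-p)f=0$ on $(-\infty,\epsilon c_0)$. Since $f$ vanishes on the negative axis, it vanishes on this whole interval. This contradicts $\min{\rm supp}\,f=0$ and proves (S5).

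Take the maximizer $\xi$ in (S5). By (6),

$$\Big|\int_0^\infty v(t)e^{-\lambda\xi t}dt\Big|\ge e^{\lambda/\xi-o(\lambda)}.$$

Apply (S4) with the parameter $t_1^{-1/2}$ on $[0,t_1]$, and with $t_e^{-1/2}$ on $[t_e,\infty)$. These two parts of the integral are at most $\exp(\lambda(2\sqrt{t'}-\xi t')+o(\lambda))$, where $t'=t_1$ and $t'=t_e$, respectively. They are negligible, because

$$1/\xi-(2\sqrt{t'}-\xi t')=(1-\xi\sqrt{t'})^2/\xi\ge c\quad\text{on }I.$$

Therefore

$$\int_{t_1}^{t_e}|v|\ge e^{\lambda(\xi t_1+1/\xi)-o(\lambda)}\ge e^{2\lambda\sqrt{t_1}-o(\lambda)}.$$

Since $t_1<t_e$ is arbitrary, (8) follows. ∎

### S4. Proof of Theorem 1

*Parameters.* By (7) and Lemma 3, $J_N(\hat\theta)\le J_N(\theta)\lesssim N$. Let $\tilde a=a(\cdot,\hat\theta)-a(\cdot,\theta)$, and define $\tilde b$ likewise. Then $e=\tilde a(p)y_N-\tilde b(p)u_N$ has $H^{\deg\Delta}$ norm $\lesssim N$.

The closed loop satisfies $\Delta y=br+\mu d\delta$ and $\Delta u=ar+\nu d\delta$. Hence

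$$\Delta(p)e=q(p)r_N+\big((\tilde a\mu-\tilde b\nu)d\big)(p)\,\delta_N,\qquad q=\tilde ab-\tilde ba.$$

The terms containing $r_\Lambda$ and $\delta$ are $O(N)$, so $\Gamma_N\|q\|\lesssim N$. Both $\tilde a$ and $\tilde b$ have degree less than $n$. Coprimeness, compactness and Assumption 1 therefore give

$$|\tilde\theta|\lesssim\|\tilde a\|+\|\tilde b\|\lesssim\|q\|\lesssim N/\Gamma_N.\tag{S6}$$

Since $N=t/L+O(1)$, and $2\sqrt{\beta/L}>\kappa_0$ for a pulse, this proves (11) for $\tilde\theta$.

*State and disturbance.* Let bars denote the bounded response of the closed loop on $\mathbb R$ to $(r_\Lambda,\delta)$. It consists of $\Lambda$-signals and differs from the actual response by $O(e^{-ct})$, uniformly over admissible experiments.

The functions $\mu d/\Delta$ and $\nu d/\Delta$ have relative degree at least $n_r$. Thus

$$v=(p+1)^{n_r}{\rm col}\{\bar u,\bar y\}\quad\text{satisfies}\quad\|v\|_1\lesssim1.$$

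By (5), $d(p)(\bar X-V(p,\theta)v)=0$. A bounded solution of this equation on $\mathbb R$ has its spectrum among the imaginary roots of $d$. Assumption 2 then gives $\bar X=V(p,\theta)v$.

On the barred signals, (10) acts as $\Pi(p)V(p,\hat\theta)\Phi(e^{-M}p)v$. By (S1), $\|\Pi(p)-1\|\lesssim M2^{-M}$. Also $\|\Phi(e^{-M}p)v-v\|_0\lesssim e^{-M}$. With (S2), the resulting error is $\lesssim|\tilde\theta|+e^{-cM}$.

It remains to bound the effect of the transient. The kernel of $(1-Q_z(s)^M/Q_z(z)^M)/(s-z)$ is the convolution of $e^{zt}1_{t\ge0}$ with the kernel of the numerator. It vanishes after $L_1M$, because the numerator vanishes at $z$. Its $L^1$ norm is thus at most $e^{c_1M}$. The remaining factor of $W_t$ is a polynomial matrix of degree at most $n$ times $\Phi(e^{-M}s)$, and obeys a bound of the same form.

So the kernel of $W_t$ is supported in $[0,nL_1M+1]$ and has $L^1$ norm at most $e^{c_1M}$, after enlarging $c_1$. Altogether,

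$$|\tilde X(t)|\lesssim|\tilde\theta(t)|+e^{-cM}+e^{c_1M-c(t-nL_1M)}.\tag{S7}$$

For small $\gamma$ the window fits in $[0,t]$, and the last two terms decay exponentially. ∎

### S5. Proof of Theorem 2

*Step 1: a $\Lambda$-signal can imitate a pulse.* Let $g$ be real, smooth and supported in $[-1,t_e]$. Put $\Psi(s)=(1-e^{-s})/(3s)$. Then $|\Psi(i\omega)|\le(1+|\omega|)^{-1}$, and $|\Psi(s)|\ge c/|s|$ for ${\rm Re}\,s\ge1$.

For $k\in C_c^\infty(0,\infty)$ with transform $K$, we have

$$\int\ln^+|K\Psi|(i\omega)\,d\omega\le\pi\beta\quad\Longrightarrow\quad\Big|\int kg\Big|\lesssim\|g\|_3\,e^{2\sqrt{\beta t_e}}.\tag{S8}$$

Indeed, on ${\rm Re}\,s=\sigma\ge1$ the Poisson inequality gives $|K(s)|\lesssim|s|e^{\beta/\sigma}$. On the same line, $|\int g(\tau)e^{s\tau}d\tau|\lesssim\|g\|_3e^{\sigma t_e}|s|^{-3}$. Parseval's formula with $\sigma=1+\sqrt{\beta/t_e}$ proves (S8).

Now let $k\in C_c^\infty(0,t)$ and $|K(i\omega)|\le1+|\omega|$ on $\Lambda$. Lemma 1(a), applied to $K\Psi\in\mathcal F_{t+1}$, allows $\beta=\kappa^2(t+1)/4$. By homogeneity, every $k\in C_c^\infty(0,t)$ satisfies

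$$\Big|\int kg\Big|\lesssim\|g\|_3\,e^{\kappa\sqrt{t_et}}\,\sup_{\omega\in\Lambda}\frac{|K(i\omega)|}{1+|\omega|}.$$

The Hahn–Banach and Riesz theorems in $C_0(\Lambda)$ represent this functional by a measure $\mathfrak m$ on $\Lambda$. Put $w(\tau)={\rm Re}\int e^{-i\omega\tau}(1+|\omega|)^{-1}d\mathfrak m$. This is a real $C^1$ $\Lambda$-signal with

$$w=g\ \text{ on }[0,t],\qquad\|w\|_1\lesssim\|g\|_3\,e^{\kappa\sqrt{t_et}}.\tag{S9}$$

*Step 2: two experiments with one record.* Since $\kappa<\infty$, the set $\Lambda$ is nonempty. Fix an interior $\theta$ and $\delta(\tau)=\cos(\omega_0\tau+\phi)$ with $\omega_0\in\Lambda$. The trajectory of the first experiment is the sum of two responses:

- the barred response to $(r_\Lambda,\delta)$;
- the disturbance-free response $(X_0,u_0,y_0)$ to $r_0$ that vanishes for $\tau\ge t_e$, obtained by integrating the closed loop backward.

Take $\theta'$ with $|\theta'-\theta|=\epsilon$ small, and put $\bar X'=V(p,\theta')v$. It solves (5) for $\theta'$ and $(\bar u,\bar y)$. By (S2), $\|\bar X'-\bar X\|_1\lesssim\epsilon$.

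Equation (5) for $\theta'$ and $(u_0,y_0)$ has a unique solution $X_0'$ that vanishes for $\tau\ge t_e$. It equals ${\rm adj}\,R(p,\theta')\,\xi$, where $\xi$ solves $d(p,\theta')\xi={\rm col}\{B(\theta')u_0,y_0\}$ backward from zero terminal data.

The degree of $d$ is fixed, so $X_0'$ is locally Lipschitz in $\theta'$ in the norm of $C^3[-1,t_e]$. Its disturbance component is zero for $\theta'=\theta$. Cutting this component off smoothly on $[-1,0]$ gives a function $g$ with $\|g\|_3\lesssim\epsilon$.

Choose $\epsilon=c\,e^{-\kappa\sqrt{t_et}}$, so that (S9) gives $\|w\|_1\le1$. The second experiment has the parameter $\theta'$, the disturbance $\bar\delta'+w$, the initial state $\bar x'(0)+x_0'(0)$, and the same initial controller state. It has the same $(u,y)$ on $[0,t]$.

Both experiments are admissible for some $\rho_0$ independent of $t$ and $\phi$. Hence $E_\theta(t)\ge\epsilon/2$, which is (b).

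*Step 3: the state.* Under (N), choose $\omega_0$, $\theta$ and the direction of $\theta'-\theta$ so that the derivative in (N) is nonzero. For $t\ge t_e$, the extended states differ by $Z_0+{\rm Re}(Z_1e^{i(\omega_0t+\phi)})$. Here $Z_0$ comes from $r_\Lambda$ and is independent of $\phi$, while

$$Z_1=\Big[\big(W(s,\theta')-W(s,\theta)\big)\,{\rm col}\{\nu,\mu\}\,\frac{d(s,\theta)}{\Delta(s,\theta)}\Big]_{s=i\omega_0}.$$

Thus $|Z_1|\ge c\epsilon$. For a suitable $\phi$ the difference has norm at least $|Z_1|/\sqrt2$, so $E_X(t)\ge c\epsilon$.

If $\Lambda=\mathbb R$, extend $r_0$ to a Schwartz function and include it in $r_\Lambda$. Steps 2 and 3 then apply for all $t$, with $g=w=0$ and a constant $\epsilon$. This proves (a). Finally, (12) follows from these bounds, Theorem 1 and the boundedness of $E_\theta,E_X$. ∎

### S6. Proof of Theorem 3

*Upper bounds.* Let $s_*>1$ be the maximum of $|S|$, or of $|Q|$, on the imaginary axis. By the $H^1$ estimate used in (S1), the noise changes $J_N$ by $O(\varepsilon Ns_*^N)$. So (S6) remains valid with $N=\lfloor\ln(1/\varepsilon)/\ln s_*\rfloor$.

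In (S7) the noise adds $\varepsilon e^{c_1M}$. Freezing $M$ at a small multiple of $\ln(1/\varepsilon)$ gives $\limsup|\tilde X|\lesssim|\tilde\theta|+\varepsilon^c$. This settles the damped case.

For a pulse, it suffices to find Bode filters with $\beta/\ln s_*$ arbitrarily close to $|U|/\pi$. Take $m\in C_c^\infty(U)$ with $0\le m\le1$ that equals one on all but a small part of $U$. For small $\alpha>0$, smooth truncation of its Fourier transform gives an entire $G$ of exponential type with $|G-m|\le\sqrt{\alpha h}$ on $\mathbb R$.

Then $P=1-\alpha h+|G|^2$ satisfies (S3), and Step 3 of S1 gives a Bode filter. As $\alpha\to0$, we have $P-1\to m^2$ in $L^1\cap L^\infty$. Hence

$$\frac\beta{\ln s_*}\to\frac{\int\ln(1+m^2)}{\pi\ln2},$$

which is arbitrarily close to $|U|/\pi$. Now (S6) and (8) give (13).

*Lower bound.* For $k\in C_c^\infty(0,\infty)$ use the norm

$$\max\Big\{\sup_\Lambda\frac{|K(i\omega)|}{1+|\omega|},\ c_3\varepsilon\|k\|_{L^1}\Big\}.$$

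On its unit ball, (S8) applies with $\beta=|U|\ln(1/(c_3\varepsilon))/\pi$. In Step 2 of S5 take $\epsilon=c\,e^{-2\sqrt{\beta t_e}}$. The Hahn–Banach theorem in $C_0(\Lambda)\times L^1(0,\infty)$ then gives a real $\Lambda$-signal $w$ with $\|w\|_1\le1$ and $|w-g|\le c_3\varepsilon$ on $[0,\infty)$.

For small $c_3$, stability of the loop shows that the two records differ by at most $\varepsilon$ for all time. So they are compatible with the same noisy record, while their parameters differ by $\epsilon$. ∎

### S7. Proof of Theorem 4

Enumerate the pairs $(U_j,\rho_j)$, where $\rho_j\in\mathbb N$ and $U_j\subset(-\Omega,\Omega)$ is a symmetric finite union of rational open intervals with $|U_j|>\Omega$. Each pair defines a class of admissible experiments. By (14), the true experiment belongs to some class $j_*$.

At time $t$, choose the first class $j$ that contains an experiment reproducing the record, and output the values $\theta$ and $X(t)$ of that experiment. Then $j\le j_*$ and $U_j\cap U_{j_*}\ne\emptyset$.

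Both experiments are covered by Theorem 1 for the gap set $U_j\cap U_{j_*}$, and its observer gives the same output on both. Their values therefore differ by at most twice the bound (11). Only finitely many $j$ occur, so the rates follow.

For sharpness, extend $r_0$ to a Schwartz function. Let $(u,y)$ be the bounded response on $\mathbb R$ for some $\theta$ and $\delta=0$. Any $\theta'\ne\theta$ produces the same record with the disturbance $g$ given by the last component of $W(p,\theta')\,{\rm col}\{u,y\}$. This is a Schwartz function.

Cut its Fourier transform at $|\omega|=\Omega/2$ to obtain $g=g_{\rm low}+g_{\rm high}$. Both parts have bounded derivatives of all orders. Let $(u_1,y_1)$ be the bounded response for $\theta'$, $r=0$ and $\delta=g_{\rm low}$.

The record $(u-u_1,y-y_1)$ is produced by $\theta'$ with the disturbance $g_{\rm high}$. It is also produced by $\theta$ with the last component of $-W(p,\theta)\,{\rm col}\{u_1,y_1\}$, whose spectrum lies in $[-\Omega/2,\Omega/2]$. Each spectrum meets $[-\Omega,\Omega]$ in measure at most $\Omega$, so the two parameters cannot be distinguished. ∎

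## References

[1] Glushchenko A., Lastochkin K., "Parameter Estimation-Based Extended Observer for Linear Systems with Polynomial Overparameterization," arXiv:2302.13705, 2023.

[2] Glushchenko A., Lastochkin K., "Parameter Estimation-Based States Reconstruction of Uncertain Linear Systems with Overparameterization and Unknown Additive Perturbations," arXiv:2308.10289, 2023.

[3] Pyrkin A., Bobtsov A., Ortega R., Isidori A., "An Adaptive Observer for Uncertain Linear Time-Varying Systems with Unknown Additive Perturbations," arXiv:2112.05497, 2021.

[4] Glushchenko A., Lastochkin K., "Instrumental Variables based DREM for Online Asymptotic Identification of Perturbed Linear Systems," arXiv:2312.15631, 2023.

[5] Glushchenko A., Lastochkin K., "Unbiased Parameter Estimation via DREM with Annihilators," arXiv:2403.11076, 2024.

[6] Glushchenko A., Lastochkin K., "Adaptive Reconstruction of Nonlinear Systems States via DREM with Perturbation Annihilation," arXiv:2403.13664, 2024.

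[7] Hautus M. L. J., "Strong detectability and observers," Linear Algebra and its Applications, vol. 50, pp. 353–368, 1983.

[8] Shinbrot M., "On the analysis of linear and nonlinear systems," Transactions of the ASME, vol. 79, 1957.

[9] Logan B. F., Properties of High-Pass Signals. Doctoral thesis, Columbia University, 1965.

[10] Dokuchaev N., "The predictability of band-limited, high-frequency and mixed processes in the presence of ideal low-pass filters," Journal of Physics A, vol. 41, 382002, 2008.

[11] Kaiser J. F., Schafer R. W., "On the use of the $I_0$-sinh window for spectrum analysis," IEEE Transactions on Acoustics, Speech, and Signal Processing, vol. 28, pp. 105–107, 1980.

[12] Levin B. Ya., Lectures on Entire Functions. American Mathematical Society, 1996.

[13] Koosis P., The Logarithmic Integral, vols. I, II. Cambridge University Press, 1988, 1992.

[14] Bermudo S., Montes-Rodríguez A., Shkarin S., "Orbits of operators commuting with the Volterra operator," Journal de Mathématiques Pures et Appliquées, vol. 89, pp. 145–173, 2008.

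[15] Getoor R. K., "First passage times for symmetric stable processes in space," Transactions of the American Mathematical Society, vol. 101, pp. 75–90, 1961.
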